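# A Turán–Nazarov Inequality for Sparse Sums of Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a sum of $M$ eigenfunctions of $-\mathrm d^2/\mathrm dx^2+q$ on a compact interval $I$ is controlled by its values on any set $E\subset I$ of positive measure. The loss is $(C|I|/|E|)^{2M-1}$ with an absolute constant $C$, times a factor depending only on $|I|$, on $\|q\|_{L^1}$ and on the imaginary parts of the frequencies. The potential may be any complex integrable function. The eigenvalues need not be bounded or separated, and the exponent is optimal. This extends Nazarov's inequality for exponential sums to variable coefficients. For $M$-sparse Jacobi expansions we deduce a stability bound for the reconstruction from noisy values on $E$ that is independent of the degrees. On a closed Riemannian manifold we prove the analogous $L^2$ bound $C^M$ for functions whose frequencies lie in $M$ unit intervals, provided that the observation set is open and meets every geodesic.

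**Key words:** Sparse sums of eigenfunctions, generalized Prony method, Turán–Nazarov inequality, Jacobi polynomials, spectral inequalities, stability.

**Mathematics Subject Classification:** 34L10, 41A17, 42C05, 58J50, 65D15

## 1 Introduction

A signal with few active components can often be identified from a small part of its graph. The standard example is the exponential sum

$$p(t)=\sum_{j=1}^n c_j\,\mathrm e^{T_jt},\qquad c_j,T_j\in\mathbb C,$$

which Prony's method reconstructs from $2n$ suitable samples. The quantitative counterpart of this method is the inequality

$$\max_I|p|\le \mathrm e^{|I|\max_j|\operatorname{Re}T_j|}\Big(\frac{C|I|}{|E|}\Big)^{n-1}\sup_E|p|,\qquad E\subset I, \tag{1.1}$$

where $I$ is a compact interval. Turán [24] proved it for intervals $E$, and Nazarov [15] for all sets of positive measure; see also [9]. The size and the spacing of the frequencies $\operatorname{Im}T_j$ do not appear in (1.1). Applied to the difference of two sums, it bounds the amplification of noise in terms of the number of components. Bounds of this kind describe the limits of super-resolution [7, 8].

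Peter and Plonka [17] extended Prony's method to $M$-sparse sums of eigenfunctions of linear operators. Their main new examples are expansions in eigenfunctions of Sturm–Liouville operators, which they recover from $\mathcal O(M)$ derivative values at one point, however large the degrees are. They left the question of stabilization open, and it is raised again in [10, 21]. Before looking for a stable algorithm, one needs to know how well conditioned the problem is. Does the number of terms still control how small a sum of eigenfunctions can be on a given set?

The results known to us do not answer this. The spectral inequality of Jerison and Lebeau [12] has the constant $\exp(C\sqrt{\lambda_{\max}})$, which grows with the largest eigenvalue; see [16] for a refinement and [1, 22] for one-dimensional versions with rough coefficients. The Remez inequality of Borwein and Erdélyi [3] and the multi-band theorem of Kovrijkine [13] concern powers and exponentials. Rauhut and Ward [20] recover sparse Legendre expansions stably, but from samples spread over the whole interval. Decio [6] studies sums of boundedly many eigenfunctions, but estimates the density of their zeros. Nor can one simply insert asymptotic formulas into (1.1), since on $E$ the sum may be far smaller than the error terms.

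In this paper we prove the analogue of (1.1) for eigenfunctions. Let $q\in L^1(I)$, and let $f$ be a sum of $M$ solutions of $-f_j''+qf_j=\lambda_jf_j$ with arbitrary $\lambda_j\ge0$. Then

$$\max_I|f|\le C_{q,I}\Big(\frac{C|I|}{|E|}\Big)^{2M-1}\sup_E|f| \tag{1.2}$$

for every $E\subset I$ of positive measure, where $C$ is absolute. Complex eigenvalues are covered with an exponential factor of the same kind as in (1.1), and generalized eigenfunctions are allowed. For orthonormal Jacobi polynomials we obtain

$$\|\mathbf c\|_2\le\Big(\frac{C_{\alpha,\beta}}{|E|}\Big)^{2M-1}\sup_E\Big|\sum_{j=1}^Mc_j\,p^{(\alpha,\beta)}_{n_j}\Big|,\qquad E\subset[-1,1],$$

for all choices of distinct degrees. These are statements about the conditioning of the reconstruction problem. We do not propose a fast algorithm.

Our proof adds a second variable, as in [12], and then uses planar function theory, as in [1, 22]. It also keeps Nazarov's scheme of removing one frequency at a time by a weak type estimate. His estimate relies on holomorphy, which is not available here. We show instead that the logarithm of the norm of the extended function is subharmonic up to a controlled correction, a vector version of the Bers–Vekua similarity principle [26]. This property survives both the removal of a frequency and a common shift of all frequencies.

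Section 2 proves the inequality for first order systems of Dirac type. Section 3 transfers it to Sturm–Liouville operators. Section 4 treats Jacobi expansions, including the singular endpoints and finitely many noisy samples. Section 5 uses a different argument for the Laplace operator on closed manifolds.

## 2 Sparse sums of eigenfunctions of Dirac operators

We write $|\cdot|$ for the Euclidean norm, the induced matrix norm and the Lebesgue measure. In Sections 2 and 3, $C$ denotes absolute constants that may change from line to line.

Let $I$ be a compact interval, let $\sigma$ be a diagonal $d\times d$ matrix with diagonal entries $\pm1$, and let $Q\in L^2(I,\mathbb C^{d\times d})$. We consider

$$y=\sum_{j=1}^ny_j,\qquad y_j'=(\mathrm ik_j\sigma+Q)\,y_j,\qquad k_j\in\mathbb C. \tag{2.1}$$

Thus $y_j$ is an eigenfunction of $-\mathrm i\sigma(\frac{\mathrm d}{\mathrm dx}-Q)$ with eigenvalue $k_j$. No boundary conditions are imposed. Put

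$$\kappa:=|I|\max_j|\operatorname{Im}k_j|,\qquad B:=|I|\int_I|Q(x)|^2\,\mathrm dx.$$

**Theorem 2.1** *For every sum (2.1) and every set $E\subset I$ of positive measure,*

$$\max_I|y|\le \mathrm e^{C(1+\kappa+B)}\Big(\frac{C|I|}{|E|}\Big)^{n-1}\sup_E|y|.$$

For $d=1$ and $Q=0$ this is (1.1), except for the constant in the exponential factor.

By scaling we may assume $I=[0,1]$. Solutions with fixed initial values depend continuously on $Q\in L^2$, so we may also assume $Q\in C_c^\infty(0,1)$. The functions $y_j$ then extend to solutions on $\mathbb R$. We define

$$Y(z):=\sum_{j=1}^ny_j(x)\,\mathrm e^{-k_js},\qquad z=x+\mathrm is,$$

so that $Y=y$ on the real axis and

$$\partial_xY+\mathrm i\sigma\,\partial_sY=Q(x)Y. \tag{2.2}$$

Subscripts $\pm$ denote the components on which $\sigma=\pm1$, and $D_R:=\{|z|<R\}$. We need three lemmas. The first uses (1.1) only for intervals $E$.

**Lemma 2.2** *Let $|k_j|\le\rho$ for all $j$. Then, for $x_0\in[0,1]$ and $0<r\le1$,*

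$$\sup_{D_8}|Y|\le\mathrm e^{C(n+\rho+B)}\,r^{1-n}\max_{|s|\le r}|Y(x_0+\mathrm is)|.$$

**Proof.** 1. Let $p(t)=\sum_ja_j\mathrm e^{\mathrm ik_jt}$ be a scalar sum. Let $m(R)$ be the maximum of $|p|$ on $\overline{D_R}$, and let $m_r$ be its maximum on the segment $[-\mathrm ir,\mathrm ir]$.

Turán's inequality on each line through the origin gives $m(34)\le\mathrm e^{C(n+\rho)}m(17)$. The two-constants theorem in $D_{34}\setminus[-\mathrm i,\mathrm i]$ gives $m(17)\le m_1^\theta\,m(34)^{1-\theta}$ with an absolute $\theta>0$. We combine these bounds and apply Turán's inequality on the imaginary axis to obtain

$$m(17)\le\mathrm e^{C(n+\rho)}m_1\le\mathrm e^{C(n+\rho)}r^{1-n}m_r. \tag{2.3}$$

Taking inner products with unit vectors extends (2.3) to vector coefficients.

2. For $t\in\mathbb C$ put $u(x,t):=\sum_jy_j(x)\mathrm e^{\mathrm ik_jt}$. Then $\partial_xu=\sigma\partial_tu+Qu$, and therefore

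$$u_\pm(x,t)=u_\pm\big(x_0,t\pm(x-x_0)\big)+\int_{x_0}^x(Qu)_\pm\big(\xi,t\pm(x-\xi)\big)\,\mathrm d\xi.$$

Let $U(x)$ be the maximum of $|u_\pm(x,t)|$ over both signs and over $|t|\le17-|x-x_0|$. Gronwall's inequality yields $U(x)\le\mathrm e^{\sqrt{2B}}U(x_0)$. For $z\in D_8$ we have $|Y(z)|=|u(x,\mathrm is)|\le\sqrt2\,U(x)$. It remains to apply (2.3) to $u(x_0,\cdot)$. ∎

**Lemma 2.3** *There is a real function $h$ on $D_8$ such that $\log|Y|+h$ is subharmonic or identically $-\infty$, and*

$$|h|\le C(1+B),\qquad|h(z)-h(z')|\le C\big(\sqrt{B|z-z'|}+B|z-z'|\big). \tag{2.4}$$

*Moreover, for $x\in[0,1]$ and $0<r\le(1+B)^{-1}$,*

$$|\partial_sY(x)|\le\frac Cr\max_{|z-x|\le r}|Y(z)|. \tag{2.5}$$

**Proof.** 1. Put $V:=(Y_+,\overline{Y_-})$ and $\beta(x):=|Q(x)|$. Then $|V|=|Y|$, and (2.2) gives $|\bar\partial V|\le\beta|V|$.

Suppose first that $V$ has no zeros, and set

$$a:=\frac{\langle\bar\partial V,V\rangle}{|V|^2},\qquad b:=\frac{\langle\partial V,V\rangle}{|V|^2}.$$

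Differentiation gives $\bar\partial\log|V|^2=a+\bar b$ and

$$\bar\partial b-\partial a=\Big(\frac{|\partial V|^2}{|V|^2}-|b|^2\Big)-\Big(\frac{|\bar\partial V|^2}{|V|^2}-|a|^2\Big).$$

The first bracket is nonnegative by the Cauchy–Schwarz inequality, and the second is at most $\beta^2$. Hence

$$\partial\bar\partial\log|V|^2\ge2\operatorname{Re}\partial a-\beta^2.$$

We define

$$w(z):=\frac1\pi\int_{D_8}\frac{a(\zeta)}{z-\zeta}\,\mathrm dA(\zeta),\qquad H(x):=\int_0^1|x-\xi|\,\beta(\xi)^2\,\mathrm d\xi,\qquad h:=H-\operatorname{Re}w.$$

Since $\bar\partial w=a$ and $H''=2\beta^2$, we obtain $\Delta(\log|V|+h)\ge0$ in $D_8$.

2. We have $|a|\le\beta$, and the integral of $\beta$ over a disc of radius $t$ is at most $C\sqrt B\,t^{3/2}$. Summation over dyadic annuli gives

$$\int_{|\zeta-z|\le t}\frac{\beta\,\mathrm dA}{|\zeta-z|}\le C\sqrt{Bt},\qquad\int_{|\zeta-z|>t}\frac{\beta\,\mathrm dA}{|\zeta-z|^2}\le C\sqrt{B/t}.$$

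Thus $|w|\le C\sqrt B$. Splitting the integral at $t=2|z-z'|$ shows that $|w(z)-w(z')|\le C\sqrt{B|z-z'|}$. Also $|H|\le9B$ and $|H'|\le B$ on $D_8$. This proves (2.4).

If $V$ has zeros, we apply the above to the vector $(V,\varepsilon)$, which satisfies the same differential inequality, and let $\varepsilon\downarrow0$. The functions $a$ converge pointwise and boundedly, so the functions $h$ converge uniformly. The logarithms decrease to $\log|V|$. Hence (2.4) and the submean inequality pass to the limit.

3. Let $\chi$ be a cutoff function supported in $|z-x|\le r$ and equal to $1$ on $|z-x|\le r/2$, with $|\nabla\chi|\le C/r$. By Plancherel's theorem,

$$\int_{|z-x|\le r/2}|\partial_sY|^2\,\mathrm dA\le4\int|\bar\partial(\chi V)|^2\,\mathrm dA\le C(1+rB)\max_{|z-x|\le r}|Y|^2.$$

The function $\partial_sY$ has the same form as $Y$, with $-k_jy_j$ in place of $y_j$. So $|\partial_sY|^2\mathrm e^{2\tilde h}$ is subharmonic for some $\tilde h$ satisfying (2.4). Since $rB\le1$, the oscillation of $\tilde h$ on the disc is at most $C$. The submean inequality now gives (2.5). ∎

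**Lemma 2.4** *Let $v\le0$ be subharmonic in $D_8$, with $\max_{|z|\le1}v\ge-N$. Then, for $0<r\le1$ and $\tau>0$,*

$$\Big|\Big\{x\in[0,1]:\max_{|z-x|\le r}v(z)>v(x)+\tau\Big\}\Big|\le\frac{CNr}\tau.$$

**Proof.** 1. The Poisson–Jensen formula and Harnack's inequality give the standard decomposition

$$v(z)=\int_{D_4}\log|z-\zeta|\,\mathrm d\mu(\zeta)+v_0(z).$$

Here $\mu\ge0$ has mass at most $CN$, and $v_0$ is harmonic in $D_4$ with $|\nabla v_0|\le CN$ on $\overline{D_2}$.

Put $\zeta^*:=\zeta+\mathrm ir$ if $\operatorname{Im}\zeta\ge0$, and $\zeta^*:=\zeta-\mathrm ir$ otherwise. For real $x$ we have $|x-\zeta^*|\ge\max\{r,|x-\zeta|\}$. We claim that, for $|z-x|\le r$,

$$\log\Big|\frac{z-\zeta}{x-\zeta}\Big|\le\operatorname{Re}\frac{z-x}{x-\zeta^*}+3\log\Big(1+\frac{r^2}{|x-\zeta|^2}\Big).$$

If $|x-\zeta|\ge r$, use $\log|1+\omega|\le\operatorname{Re}\omega+|\omega|^2/2$ with $\omega=(z-x)/(x-\zeta)$. Replacing $\zeta$ by $\zeta^*$ changes $\omega$ by at most $r^2/|x-\zeta|^2$. If $|x-\zeta|<r$, the left side is at most $\log(1+r/|x-\zeta|)$, and the first term on the right is at least $-1$. The claim follows in both cases.

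Integration with respect to $\mu$ gives

$$\max_{|z-x|\le r}v(z)-v(x)\le CNr+r|\Phi(x)|+K(x),\qquad\Phi(x):=\int_{D_4}\frac{\mathrm d\mu(\zeta)}{\zeta^*-x}. \tag{2.6}$$

Here $K\ge0$ and $\int_{\mathbb R}K\le CNr$, because $\int_{\mathbb R}\log(1+r^2/x^2)\,\mathrm dx=2\pi r$.

2. The function $\Phi$ satisfies the classical weak type bound $|\{|\Phi|>t\}|\le CN/t$. We recall the argument. After splitting $\mu$ and conjugating, we may suppose that all $\zeta^*$ lie in the lower half-plane. Then $\operatorname{Im}\Phi\ge0$ in the closed upper half-plane. The function $\operatorname{Re}\frac{\Phi}{\Phi+\mathrm it}$ is bounded, harmonic and nonnegative there, and it is at least $1/2$ where $|\Phi|\ge t$. Poisson's formula at $\mathrm is$ with $s\to\infty$ shows that its integral over $\mathbb R$ equals $\pi\mu(D_4)/t$.

Each of the three terms on the right of (2.6) therefore exceeds $\tau/3$ only on a subset of $[0,1]$ of measure at most $CNr/\tau$. ∎

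**Proof of Theorem 2.1.** We may assume $y\not\equiv0$. In steps 1 and 2 we suppose that $|k_j-k_*|\le\rho$ for all $j$ and some real $k_*$, and we put $N:=n+\rho+B$.

1. Multiplication by the unitary matrix $\mathrm e^{-\mathrm ik_*\sigma x}$ replaces $k_j$ by $k_j-k_*$. It preserves $|Q|$ and the norms of all linear combinations of the $y_j$. We may therefore take $k_*=0$. By Lemmas 2.2 and 2.3, the function

$$v:=\log|Y|+h-\sup_{D_8}(\log|Y|+h)$$

satisfies the assumptions of Lemma 2.4, with $CN$ in place of $N$.

Let $F\subset[0,1]$ have positive measure. Apply Lemma 2.4 with $r=|F|$ and with $\tau$ a sufficiently large multiple of $N$. The exceptional set has measure less than $|F|$, so some $x\in F$ satisfies $\max_{|z-x|\le r}|Y|\le\mathrm e^{CN}|y(x)|$. Lemma 2.2 at this point gives

$$\max_I|y|\le\mathrm e^{CN}|F|^{1-n}\sup_F|y|.$$

Taking sublevel sets for $F$, we see that the increasing rearrangement of $|y|$ at $t$ is at least $\mathrm e^{-CN}t^{n-1}\max_I|y|$. In particular $y\ne0$ almost everywhere, and

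$$\frac1{|E|}\int_E\log|y|\ge\log\max_I|y|-CN-(n-1)\log\frac{\mathrm e}{|E|}. \tag{2.7}$$

2. Next apply Lemma 2.4 with $\tau=1$ and $r=1/(tN)$, where $t\ge1$. By (2.4), the oscillation of $h$ on discs of radius $r$ is at most $C$. Outside a set of measure $C/t$ we thus have $\max_{|z-x|\le r}|Y|\le C|y(x)|$. With (2.5) this yields

$$\Big|\Big\{x\in I:\Big|\sum_j(k_j-k_*)y_j(x)\Big|>tN|y(x)|\Big\}\Big|\le\frac Ct. \tag{2.8}$$

After enlarging $C$, this holds for all $t>0$.

3. Now let the $k_j$ be arbitrary. Put $N_0:=n+\kappa+B$, and fix $x_0\in I$ with $|y(x_0)|=\max_I|y|$. Starting with $y^{[0]}:=y$, we construct sums $y^{[l]}=\sum_jy_j^{[l]}$ of the form (2.1) with $n-l$ terms.

Let $\rho=|k_a-k_b|$ be the diameter of the set of frequencies of $y^{[l]}$. If $\rho\le N_0$, we stop. Otherwise we consider the two sums

$$\frac1\rho\sum_j(k_j-k_a)y_j^{[l]},\qquad\frac1\rho\sum_j(k_j-k_b)y_j^{[l]}.$$

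Each has one term fewer, and their difference has norm $|y^{[l]}|$. We choose $y^{[l+1]}$ among them so that $|y^{[l+1]}(x_0)|\ge\frac12|y^{[l]}(x_0)|$. Say it is the first.

Apply (2.8) to $y^{[l]}$ with $k_*=\operatorname{Re}k_a$. We have $|k_a-k_*|\le\kappa\le\rho$, so the corresponding $N$ is at most $3\rho$. Hence the ratio $R_l:=|y^{[l+1]}|/|y^{[l]}|$ satisfies $|\{R_l>t\}|\le C/t$. Its decreasing rearrangement at $t$ is therefore at most $C/t$, and

$$\frac1{|E|}\int_E\log R_l\le\log\frac C{|E|}. \tag{2.9}$$

4. The construction stops after $m\le n-1$ steps. Estimate (2.7) applies to $y^{[m]}$, with $n-m$ terms and $N\le3N_0$. Combining it with (2.9) for $l<m$, we find

$$\frac1{|E|}\int_E\log|y|\ge\log\big(2^{-m}|y(x_0)|\big)-CN_0-(n-m-1)\log\frac{\mathrm e}{|E|}-m\log\frac C{|E|}.$$

The left side is at most $\log\sup_E|y|$. The factor $2^m\mathrm e^{C(n-1)}$ is absorbed into the base of the power, and the theorem follows. ∎

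## 3 Sparse sums of Sturm–Liouville eigenfunctions

Let $L:=-\frac{\mathrm d^2}{\mathrm dx^2}+q$ with $q\in L^1(I,\mathbb C)$. As in [17], a sparse sum is described by its Prony polynomial $P(z)=\prod_{j=1}^M(z-\lambda_j)$.

We write $P(L)f=0$ if the functions $f^{[0]}:=f$ and $f^{[l]}:=(L-\lambda_l)f^{[l-1]}$ belong to $W^{2,1}(I)$ and $f^{[M]}=0$. For distinct $\lambda_j$, Lagrange interpolation shows that this means $f=\sum_jf_j$ with $Lf_j=\lambda_jf_j$. Multiple zeros of $P$ correspond to generalized eigenfunctions.

**Theorem 3.1** *Let $\lambda_1,\dots,\lambda_M\in\mathbb C$ and $P(L)f=0$. Put $\kappa:=|I|\max_j|\operatorname{Im}\sqrt{\lambda_j}|$ and $\gamma:=|I|\int_I|q|$. Then, for every $E\subset I$ of positive measure,*

$$\max_I|f|\le\mathrm e^{C(1+\kappa+\gamma^2)}\Big(\frac{C|I|}{|E|}\Big)^{2M-1}\sup_E|f|.$$

*For no choice of $q$ and $P$ can the exponent $2M-1$ be lowered.*

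**Proof.** 1. We rescale to $I=[0,1]$ and put $\tau:=1+2\gamma$. We first solve the Riccati equation

$$b'+b^2=q+\tau^2,\qquad b(0)=\tau.$$

With $b=\tau+\eta$ it becomes

$$\eta(x)=\int_0^x\mathrm e^{-2\tau(x-\xi)}\big(q-\eta^2\big)(\xi)\,\mathrm d\xi.$$

As long as $|\eta|\le\tau$, this gives $|\eta|\le\gamma+\tau/2<\tau$. So the solution exists on all of $I$, and $|b|\le2\tau$.

2. The functions $f^{[0]},\dots,f^{[M-1]}$ solve a linear system of differential equations. For fixed initial values its solution depends continuously on the $\lambda_j$. We may therefore assume that the $\lambda_j$ are distinct and that $k_j:=\sqrt{\lambda_j+\tau^2}\ne0$. Since $2(\operatorname{Im}\sqrt\lambda)^2=|\lambda|-\operatorname{Re}\lambda$, we have $|\operatorname{Im}k_j|\le|\operatorname{Im}\sqrt{\lambda_j}|$.

Write $f=\sum_jf_j$ and $g_j:=f_j'-bf_j$. Then $g_j'=-bg_j-k_j^2f_j$. It follows that, for $k=\pm k_j$, the vector

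$$y_{j,k}:=\frac12\begin{pmatrix}f_j+g_j/(\mathrm ik)\\f_j-g_j/(\mathrm ik)\end{pmatrix}\quad\text{satisfies}\quad y_{j,k}'=\begin{pmatrix}\mathrm ik&b\\b&-\mathrm ik\end{pmatrix}y_{j,k}.$$

The sum of these $2M$ vectors is $(f,f)^{\mathrm T}$. Theorem 2.1 with $n=2M$ and $B\le4\tau^2$ gives the inequality.

3. Fix an interior point $x_0$. Prescribe zero Cauchy data at $x_0$ for all $f^{[l]}$, except that $(f^{[M-1]})'(x_0)=1$. Then $f\not\equiv0$. By variation of constants, passing from $f^{[l]}$ to $f^{[l-1]}$ gains two orders of vanishing. Thus $f(x)=\mathcal O(|x-x_0|^{2M-1})$, and small intervals $E$ around $x_0$ show that the exponent is optimal. ∎

**Remarks 3.2** 1. The operators in [17, Section 4] have the form $af''+bf'$ with polynomials $a$ and $b$. On a compact interval $I$ where $a>0$, the Liouville transformation reduces them to $-L$. Hence every $M$-sparse Hermite, Laguerre or Jacobi expansion satisfies $\max_I|f|\le(K/|E|)^{2M-1}\sup_E|f|$ on such an interval. Here $K$ depends only on the family and on $I$.

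2. Some regularity of the leading coefficient is necessary. For $f''+\lambda\varrho f=0$ with a positive density $\varrho$ that is merely Hölder continuous, single eigenfunctions can concentrate near a point [4]. A bound independent of the eigenvalues then fails already for $M=1$.

## 4 Stability of sparse Jacobi expansions

Fix $\alpha,\beta>-1$, and let $p_n$ be the orthonormal polynomials for the weight $(1-x)^\alpha(1+x)^\beta$. In this section, $C$ and $c$ are positive constants depending only on $\alpha$ and $\beta$. We consider

$$f=\sum_{j=1}^Mc_j\,p_{n_j},\qquad c_j\in\mathbb C,\quad0\le n_1<\dots<n_M. \tag{4.1}$$

We write $\|f\|$ for the weighted $L^2$ norm, which equals the Euclidean norm of the coefficients.

**Theorem 4.1** *For every expansion (4.1) and every $E\subset[-1,1]$ of positive measure,*

$$\|f\|\le\Big(\frac C{|E|}\Big)^{2M-1}\sup_E|f|.$$

**Proof.** 1. Put $W(\theta):=(\sin\frac\theta2)^{\alpha+1/2}(\cos\frac\theta2)^{\beta+1/2}$ and $\varphi_n(\theta):=W(\theta)p_n(\cos\theta)$. By [23, (4.24.2)],

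$$-\varphi_n''+q\varphi_n=k_n^2\varphi_n,\qquad k_n=n+\tfrac{\alpha+\beta+1}2,\qquad q=\frac{\alpha^2-\frac14}{4\sin^2\frac\theta2}+\frac{\beta^2-\frac14}{4\cos^2\frac\theta2}.$$

By symmetry we may assume $|E\cap[0,1]|\ge|E|/2$. Consider the intervals $J=[\ell,2\ell]$ with $\ell=2^{-\nu}\pi/4$, $\nu\ge0$. The sum of $\ell^{1/2}$ over these intervals is finite, so one of them satisfies $|E\cap\cos J|\ge c\,\ell^{1/2}|E|$. We fix this $J$. Since $\sin\theta\le2\ell$ on $J$, the set $\{\theta\in J:\cos\theta\in E\}$ has relative measure at least $c\,\ell^{-3/2}|E|$ in $J$.

On $J$ we have $|q|\le C\ell^{-2}$, and $W$ varies by a bounded factor. Theorem 3.1, applied to $F:=\sum_jc_j\varphi_{n_j}$, gives

$$\max_{\theta\in J}|f(\cos\theta)|\le\Big(\frac{C\ell^{3/2}}{|E|}\Big)^{2M-1}\sup_E|f|. \tag{4.2}$$

2. The function $u(\theta,t):=\sum_jc_j\varphi_{n_j}(\theta)\cos(k_{n_j}t)$ solves $u_{tt}=u_{\theta\theta}-qu$ with initial data $(F,0)$. Let $J':=[5\ell/4,7\ell/4]$. D'Alembert's formula and Gronwall's inequality give

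$$|u(\theta,t)|\le\cosh\big(t\max\nolimits_J|q|^{1/2}\big)\max_J|F|\le C\max_J|F|,\qquad\theta\in J',\ |t|\le\ell/4.$$

The numbers $|k_n|$ are distinct, and the set $\{\pm k_n:n\ge0\}$ is uniformly separated. By Ingham's inequality [11], there is $T=T(\alpha,\beta)\ge1$ such that

$$|c_j\varphi_{n_j}(\theta)|\le C\max_{|t|\le T}|u(\theta,t)|.$$

As a function of $t$, $u$ is an exponential sum with at most $2M$ terms and imaginary exponents. We apply (1.1) and divide by $W$ to get

$$|c_j|\max_{\theta\in J'}|p_{n_j}(\cos\theta)|\le\Big(\frac C\ell\Big)^{2M-1}\max_{\theta\in J}|f(\cos\theta)|. \tag{4.3}$$

3. We claim that

$$\max_{\theta\in J'}|p_n(\cos\theta)|\ge c\,\ell^{1/2}\qquad\text{for all }n\ge0. \tag{4.4}$$

Let $C_0$ be a large constant. If $n\ell\ge C_0$, then [23, Theorem 8.21.13] gives

$$\varphi_n(\theta)=a_n\big(\cos(k_n\theta+\vartheta)+\mathcal O(1/(n\ell))\big)\quad\text{on }J',$$

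with a fixed phase $\vartheta$ and $a_n\ge c$. So $\max_{J'}|\varphi_n|\ge c$, and (4.4) follows from $W\le C\ell^{-1/2}$.

If $n\ell<C_0$, we put $\zeta:=\ell^{-2}\sin^2\frac\theta2$ and use

$$\frac{p_n(\cos\theta)}{p_n(1)}={}_2F_1(-n,n+\alpha+\beta+1;\alpha+1;\ell^2\zeta).$$

The coefficient of $\zeta^m$ is bounded by $C^m/(m!\,(\alpha+1)_m)$. These polynomials in $\zeta$ thus form a locally bounded family of entire functions, each equal to $1$ at the origin. For $\theta\in J'$, the variable $\zeta$ covers a subinterval of $[0,1]$ of length at least $c$. By Montel's theorem and the identity theorem, the maximum modulus on this subinterval is bounded below. Finally, $p_n(1)\ge c(n+1)^{\alpha+1/2}\ge c\,\ell^{1/2}$. This proves (4.4).

4. Combining (4.2)–(4.4), we obtain

$$|c_j|\le\ell^{-1/2}\Big(\frac{C\ell^{1/2}}{|E|}\Big)^{2M-1}\sup_E|f|\le\Big(\frac C{|E|}\Big)^{2M-1}\sup_E|f|.$$

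Summing the squares costs a factor $\sqrt M$, which is absorbed into the constant. ∎

We now apply Theorem 4.1 to the reconstruction problem.

**Corollary 4.2** *Let $E\subset[-1,1]$ have positive measure. Let $f$ and $\tilde f$ denote expansions of the form (4.1), possibly with different active degrees.*

*(a) If $|f-\tilde f|\le\delta$ on $E$, then*

$$\|f-\tilde f\|\le(C/|E|)^{4M-1}\,\delta. \tag{4.5}$$

*For $\alpha=\beta$ and $E=[-\varepsilon,\varepsilon]$, this bound is attained up to the value of $C$.*

*(b) Let $N\ge2$ and $0<\eta<1$. Draw $m\ge C(M\log N+\log\frac1\eta)$ independent uniform points from $E$. With probability at least $1-\eta$, the bound (4.5) holds simultaneously for all $\delta$ and all $f,\tilde f$ of degree at most $N$ that differ by at most $\delta$ at half or more of these points.*

**Proof.** (a) The difference $f-\tilde f$ has at most $2M$ terms, so Theorem 4.1 gives (4.5). If $\alpha=\beta$, then $x^{4M-1}$ is a combination of $p_1,p_3,\dots,p_{4M-1}$, and hence a difference of two $M$-sparse expansions. Its norm is at least $c^M$, while its modulus on $E$ is at most $\varepsilon^{4M-1}$.

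(b) For a real $2M$-sparse $g\ne0$ put

$$S_g:=\{x\in E:|g(x)|<(c|E|)^{4M-1}\|g\|\}.$$

For small $c$, Theorem 4.1 applied to $S_g$ shows that $|S_g|\le|E|/4$.

For fixed active degrees, the sets $S_g$ are preimages of slabs in $\mathbb R^{2M}$, so they have Vapnik–Chervonenkis dimension $\mathcal O(M)$. There are at most $(N+1)^{2M}$ choices of degrees, so the whole class has dimension $\mathcal O(M\log N)$. By uniform convergence [25], with probability at least $1-\eta$ every $S_g$ contains fewer than half of the points.

Take for $g$ the real or the imaginary part of $f-\tilde f$, whichever has the larger norm. Some sample point lies outside $S_g$ and satisfies $|g|\le\delta$. This gives (4.5). ∎

**Remark 4.3** Suppose that in (b) three quarters of the measurements have errors at most $\delta$, while the others are arbitrary. Then every $M$-sparse expansion of degree at most $N$ that fits three quarters of the data within $\delta$ has error at most $2(C/|E|)^{4M-1}\delta$. The degree affects the number of samples, but not the amplification of noise.

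## 5 Sparse sums of Laplace eigenfunctions

Let $X$ be a smooth, compact, connected Riemannian manifold without boundary, and let $A:=\sqrt{-\Delta}$. In higher dimensions a unit interval typically contains many eigenvalues of $A$, so we count intervals instead of eigenvalues.

We call $f$ an *$M$-band function* if it is a sum of eigenfunctions of $A$ whose eigenvalues lie in a union $\Sigma\subset[0,\infty)$ of $M$ intervals of length one. Every sum of $M$ eigenfunctions is of this kind. In this section, constants depend only on $X$ and on the observation set $\omega$.

**Theorem 5.1** *Let $\omega\subset X$ be open. If every complete geodesic meets $\omega$, then*

$$\|f\|_{L^2(X)}\le C^M\|f\|_{L^2(\omega)} \tag{5.1}$$

*for all $M$ and all $M$-band functions $f$. Conversely, if (5.1) holds for $M=1$, then every complete geodesic meets $\overline\omega$.*

**Proof.** 1. By compactness of the unit tangent bundle, there are $T,\delta>0$ such that every geodesic segment of length $T$ meets $\omega':=\{x:\operatorname{dist}(x,X\setminus\omega)>\delta\}$. The observability theorem for the wave equation [2, 19] then gives

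$$\|g\|_{L^2(X)}\le C_0\max_{0\le t\le T}\|\cos(tA)g\|_{L^2(\omega')},\qquad g\in L^2(X). \tag{5.2}$$

We also use finite propagation speed [5]. Let $G$ be an even entire function of exponential type at most $\delta$ that is integrable on $\mathbb R$. Then $G(A)f=G(A)(1_\omega f)$ on $\omega'$, so

$$\|G(A)f\|_{L^2(\omega')}\le\sup_{\mathbb R}|G|\;\|f\|_{L^2(\omega)}. \tag{5.3}$$

2. Put $h:=\pi/(T+\delta)$, $\Gamma:=h(\mathbb Z+\frac12)$ and $\operatorname{sinc}z:=\sin z/z$. Apply the sampling theorem to $w\mapsto\cos(tw)\operatorname{sinc}\frac{\delta(z-w)}2$ and evaluate at $w=z$. For real $z$ and $0\le t\le T$ this gives

$$\cos(tz)=\sum_{\xi\in\Gamma}\cos(t\xi)\operatorname{sinc}\frac{\delta(z-\xi)}2\operatorname{sinc}\frac{\pi(z-\xi)}h.$$

Let $g_t$ be the partial sum over $\Xi:=\{\xi\in\Gamma:\operatorname{dist}(|\xi|,\Sigma)\le R\}$. The terms are $\mathcal O(|z-\xi|^{-2})$. We can therefore fix $R\ge h$, independently of $\Sigma$, such that

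$$|g_t(\mu)-\cos(t\mu)|\le\frac1{2C_0},\qquad\mu\in\Sigma,\ 0\le t\le T. \tag{5.4}$$

The set $\Xi$ is symmetric and has an even number $n\le CM$ of points.

3. For $0<\tau\le\tau_0:=\delta/(2n)$ we define

$$S_\tau(z):=\prod_{\xi\in\Xi}\sin\big(\tau(z-\xi)\big),\qquad m_\tau(z):=\frac{S_\tau(z)}{\cos(\pi z/h)}.$$

Here $S_\tau$ plays the role of a Prony polynomial for $\Xi$. The singularities of $m_\tau$ on $\Sigma$ are removable. Moreover,

$$m_\tau(z)g_t(z)=\frac h\pi\sum_{\xi\in\Xi}\pm\cos(t\xi)\operatorname{sinc}\frac{\delta(z-\xi)}2\;\frac{S_\tau(z)}{z-\xi}.$$

This function is even and entire, of type at most $\delta/2+n\tau\le\delta$. On $\mathbb R$ it is integrable and bounded by $nh\tau/\pi\le1$.

We apply (5.2) to $g=m_\tau(A)f$ and use (5.3) and (5.4). This gives $\|g\|_{L^2(X)}\le C_0\|f\|_{L^2(\omega)}+\frac12\|g\|_{L^2(X)}$, that is,

$$\|m_\tau(A)f\|_{L^2(X)}\le2C_0\|f\|_{L^2(\omega)}. \tag{5.5}$$

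4. We now average over $\tau$, using

$$\frac1a\int_0^a\log|\sin s|\,\mathrm ds\ge\log(c\min\{1,a\}),\qquad a>0.$$

Fix $\mu\in\Sigma$, and order the points of $\Xi$ as $\xi_0,\xi_1,\dots$ by their distance from $\mu$. Then $|\mu-\xi_0|\le h/2$ and $|\cos(\pi\mu/h)|\le\pi|\mu-\xi_0|/h$, while $|\mu-\xi_l|\ge lh/2$. Since $n\tau_0h/2\le1$, it follows that

$$\exp\Big(\frac1{\tau_0}\int_0^{\tau_0}\log|m_\tau(\mu)|\,\mathrm d\tau\Big)\ge(c\,\tau_0h)^n(n-1)!\ge C^{-M}.$$

By Jensen's inequality, the mean of $|m_\tau(\mu)|^2$ is at least $C^{-2M}$ for every $\mu\in\Sigma$. Squaring (5.5), averaging over $\tau$ and using Parseval's identity proves (5.1).

5. Conversely, assume (5.1) for $M=1$. Let $\mu\in\mathbb R$ and $g\in H^1(X)$. Split $g$ into its spectral part in $[\mu-\frac12,\mu+\frac12]$ and a remainder. The remainder has norm at most $2\|(A-\mu)g\|_{L^2(X)}$, so

$$\|g\|_{L^2(X)}\le C\|(A-\mu)g\|_{L^2(X)}+C\|g\|_{L^2(\omega)}.$$

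By the resolvent criterion [14], this estimate for all real $\mu$ implies

$$\|g\|_{L^2(X)}^2\le C\int_0^{T'}\|\mathrm e^{\mathrm itA}g\|_{L^2(\omega)}^2\,\mathrm dt$$

for some finite $T'$. If a complete geodesic avoided $\overline\omega$, high-frequency Gaussian beams along it [18] would violate this inequality. ∎

**Remark 5.2** For $\Sigma=[0,M]$, inequality (5.1) is the spectral inequality of Jerison and Lebeau on these sets $\omega$. Its exponential growth is optimal when $\overline\omega\ne X$, see [12]. Theorem 5.1 shows that, if $\omega$ meets all geodesics, the $M$ unit intervals can be moved anywhere in the spectrum with a bound of the same form.

## References

[1] G. Alessandrini, L. Escauriaza, Null-controllability of one-dimensional parabolic equations, *ESAIM Control Optim. Calc. Var.* **14** (2008), 284–293.

[2] C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.* **30** (1992), 1024–1065.

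[3] P. Borwein, T. Erdélyi, Generalizations of Müntz's theorem via a Remez-type inequality for Müntz spaces, *J. Amer. Math. Soc.* **10** (1997), 327–349.

[4] C. Castro, E. Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, *Arch. Ration. Mech. Anal.* **164** (2002), 39–72.

[5] J. Cheeger, M. Gromov, M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, *J. Differential Geom.* **17** (1982), 15–53.

[6] S. Decio, Density of zero sets for sums of eigenfunctions, arXiv:2009.10581.

[7] L. Demanet, N. Nguyen, The recoverability limit for superresolution via sparsity, arXiv:1502.01385.

[8] D. L. Donoho, Superresolution via sparsity constraints, *SIAM J. Math. Anal.* **23** (1992), 1309–1331.

[9] O. Friedland, Y. Yomdin, An observation on the Turán–Nazarov inequality, arXiv:1107.0039.

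[10] A. Gilbert, A. Gu, C. Ré, A. Rudra, M. Wootters, Sparse recovery for orthogonal polynomial transforms, arXiv:1907.08362.

[11] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* **41** (1936), 367–379.

[12] D. Jerison, G. Lebeau, Nodal sets of sums of eigenfunctions, in: *Harmonic Analysis and Partial Differential Equations*, University of Chicago Press, 1999, 223–239.

[13] O. Kovrijkine, Some results related to the Logvinenko–Sereda theorem, *Proc. Amer. Math. Soc.* **129** (2001), 3037–3047.

[14] L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, *J. Funct. Anal.* **218** (2005), 425–444.

[15] F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, *St. Petersburg Math. J.* **5** (1994), 663–717.

[16] A. Osses, F. Triki, An improved spectral inequality for sums of eigenfunctions, arXiv:2312.16495.

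[17] T. Peter, G. Plonka, A generalized Prony method for reconstruction of sparse sums of eigenfunctions of linear operators, *Inverse Problems* **29** (2013), 025001.

[18] J. Ralston, Gaussian beams and the propagation of singularities, in: *Studies in Partial Differential Equations*, MAA Stud. Math. 23, 1982, 206–248.

[19] J. Rauch, M. Taylor, Exponential decay of solutions to hyperbolic equations in bounded domains, *Indiana Univ. Math. J.* **24** (1974), 79–86.

[20] H. Rauhut, R. Ward, Sparse Legendre expansions via $\ell_1$-minimization, *J. Approx. Theory* **164** (2012), 517–533.

[21] K. Stampfer, G. Plonka, The generalized operator based Prony method, *Constr. Approx.* **52** (2020), 247–282.

[22] P. Su, C. Sun, X. Yuan, Quantitative observability for one-dimensional Schrödinger equations with potentials, *J. Funct. Anal.* **288** (2025).

[23] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

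[24] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.

[25] V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* **16** (1971), 264–280.

[26] I. N. Vekua, *Generalized Analytic Functions*, Pergamon Press, 1962.
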